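# Learnable Beliefs in Repeated Games: The Exact Scope of Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nachbar (2003, 2005) showed that beliefs in a discounted repeated game cannot be learnable, consistent, and diverse, provided either that the stage game satisfies a minmax condition, or that players are impatient and have no weakly dominant actions. This paper determines exactly the games and discount factors for which his conclusion holds. It then shows that, for classes such as automata and Turing machines, the absence of weakly dominant actions suffices at every discount factor. In both settings it computes the least loss that a pure strategy can achieve. Finally, it proves an impossibility theorem that needs neither the minmax condition nor any symmetry between the two players' strategy sets.

KEYWORDS: Bayesian learning, repeated games, impossibility.

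## 1 Introduction.

### 1.1 The results.

Two players repeat a finite game under perfect monitoring, with discount factor $\delta$. Each has a belief about the other's strategy and a set of opposing strategies that he regards as plausible. These sets are *learnable* if forecasts become accurate whenever plausible strategies are played. They are *consistent* if each player has plausible strategies that are arbitrarily close to optimal.

Theorem 1 of Nachbar (2003) says that learnability and consistency are incompatible with a diversity condition, CS, in two cases. In the first, neither player has a weakly dominant action (NWD) and $\delta$ is small. In the second, each player's pure maxmin payoff is below his minmax payoff (MM). Nachbar leaves open whether MM is needed, and reports knowing no NWD game in which the three properties coexist.

Chicken illustrates what can happen between these cases.

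| | $D$ | $H$ |
|---|---|---|
| $D$ | 3, 3 | 1, 4 |
| $H$ | 4, 1 | 0, 0 |

Let the plausible strategies be the i.i.d. ones. Let each player forecast as in fictitious play, except that he expects his own first $H$ to provoke a long but finite spell of $H$. The exception does no harm to learning. If $\delta\ge 1/3$, it can be arranged to make "always $D$" optimal, and then all three properties hold.

Now make it plausible that the opponent plays $D$ once every $L$ periods and $H$ otherwise. A player who learns this pattern knows, just before a $D$, that he faces $L-1$ periods of $H$ anyway. For large $L$, no threat can keep him at $D$.

The main result, Theorem 1, covers all two-player games and all $\delta\in[0,1)$. Call an action *$\delta$-dominant* if, against each opposing action, it pays at least $1-\delta$ times the best-reply payoff plus $\delta$ times the minmax payoff.

| Diversity condition | Compatible with learnability and consistency if and only if |
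|---|---|
| CS | both players have $\delta$-dominant actions |
| Block CS | both players have weakly dominant actions |
| RC | at least one player has a weakly dominant action |

The first row contains both parts of Nachbar's theorem and settles his question: MM is not necessary for impossibility, and NWD is not sufficient.

The second row applies to automata, polynomial-time machines and Turing machines. For these classes the restriction to impatient players disappears. For the first two rows, Theorem 2 gives a formula for the least $\varepsilon$ at which a plausible pure strategy can be $\varepsilon$ optimal.

The third row dispenses with symmetry. CS requires that each player's plausible strategies can imitate the other's, which is how Nachbar obtains an "evil twin" for each strategy. RC, for *recoding closure*, constrains each player's set separately and assumes no relation between them. Still, under RC, impossibility holds in every NWD game at every discount factor.

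### 1.2 An application to computational constraints.

One might hope to avoid the impossibility by giving the players different computational powers. Nachbar (2003, Example 2) observes that this fails when one uses automata and the other Turing machines. There, the stronger player can still imitate the weaker. The third row shows that incomparable powers do not help either. In an NWD game, give each player an arbitrary oracle, and let his plausible strategies be the rational-valued strategies computable from it. Any beliefs that make these sets learnable make them inconsistent.

### 1.3 Related literature.

The closest work is Nachbar (1997) and Nachbar (2003), the latter published as Nachbar (2005). I use the definitions and numbering of the 2003 version. Lemma 1 below is his Lemma 5, and my argument for block CS switches between the two evil twins of his Lemma 3.

Later work has largely concerned other parts of the problem. Noguchi (2015) characterizes learnable sets and discusses the implications for Nachbar's theorem. Norman (2022) restores consistency in many games by requiring only optimal play to be learnable. Leike, Taylor, and Fallenstein (2016) and Wyeth, Hutter, Leike, and Taylor (2025) construct rich learnable classes that contain best responses. As they point out, their classes violate Nachbar's purity condition, which I retain. Foster and Young (2001) prove a different impossibility theorem, driven by uncertainty about payoffs. I know of no earlier necessary and sufficient condition for Nachbar's conclusion, and no version of it for all NWD games with unrelated strategy sets.

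Three further ideas are borrowed. Comparing a continuation payoff with a deviation followed by punishment is standard; see Abreu (1988). The beliefs in Lemma 3 adapt the "dogmatic prior" of Leike and Hutter (2015). Setting two predictors against each other, with one output reversed, is a familiar diagonal argument; see Wolpert (2000). The proof of Theorem 3 adds a way to run that argument on patient optimizers in a general game.

## 2 The Repeated Game.

Definitions and arguments given for player 1 apply equally to player 2.

Player $i$ has a finite action set $A_i$ and a payoff function $u_i$ on $A=A_1\times A_2$, extended to mixed actions. Let $R$ bound $\max u_i-\min u_i$ for both players. Define the best-reply payoff, the regret, and the minmax payoff by

$$b_1(\alpha_2)=\max_{a_1}u_1(a_1,\alpha_2),\qquad r_1(a_1,\alpha_2)=b_1(\alpha_2)-u_1(a_1,\alpha_2),\qquad m_1=\min_{\alpha_2\in\Delta(A_2)}b_1(\alpha_2).$$

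In $r_2$, too, the player's own action is written first. The pure maxmin payoff $M_1=\max_{a_1}\min_{a_2}u_1(a_1,a_2)$ is at most $m_1$.

A behavior strategy $\sigma_i\in\Sigma_i$ maps finite histories to $\Delta(A_i)$. It is *fully mixed* if it always gives every action positive probability. Pure strategies are written $s_i$, and $\bar a$ is the constant strategy that always plays $a$.

Along a path, $a_i^n$ is player $i$'s action at date $n$, and $h_n$ is the history of the first $n$ dates. The continuation payoff after a history $h$ of length $n$ is

$$V_1(\sigma_1,\sigma_2\mid h)=\mathbb E\sum_{k\ge0}\delta^k u_1(a^{n+k+1}),$$

where play follows $(\sigma_1,\sigma_2)$ from $h$ onward.

## 3 Beliefs, Best Responses, and Prediction.

Player 1's belief is a probability measure on $\Sigma_2$. By Kuhn's theorem it is outcome equivalent to a behavior strategy $\pi_2$, and every behavior strategy arises in this way. The definitions below depend only on this reduced form, so I call $\pi_2$ the belief. Let $W_1(h)=\max_{\sigma_1}V_1(\sigma_1,\pi_2\mid h)$. By discounted dynamic programming, some pure strategy attains this maximum at every $h$.

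**Definition 1.** For $\varepsilon\ge0$, $\sigma_1$ is a *uniform $\varepsilon$ best response* if $V_1(\sigma_1,\pi_2\mid h)\ge W_1(h)-\varepsilon$ at every $h$ that has positive probability under $(\sigma_1,\pi_2)$.

**Definition 2.** Let $d(h)$ be the total variation distance between $\sigma_2(h)$ and $\pi_2(h)$. Player 1 *weakly learns* $(\sigma_1,\sigma_2)$ if:

1. every history with positive probability under $(\sigma_1,\sigma_2)$ has positive probability under $(\sigma_1,\pi_2)$;
2. for every $\eta>0$, almost surely under $(\sigma_1,\sigma_2)$, the set $\{n:d(h_n)<\eta\}$ has density 1.

I use one standard fact (Blackwell and Dubins 1962; Kalai and Lehrer 1993). If player 1's prior gives $\sigma_2$ positive probability, then he weakly learns $(\sigma_1,\sigma_2)$ for every $\sigma_1$.

## 4 Learnability, Consistency, and Diversity.

### 4.1 Learnability and consistency.

Throughout, $\hat\Sigma=\hat\Sigma_1\times\hat\Sigma_2$ with $\hat\Sigma_i\subset\Sigma_i$.

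**Definition 3.** Given beliefs, $\hat\Sigma$ is *learnable for player $i$* if he weakly learns every profile in $\hat\Sigma$. It is *learnable* if this holds for both players. It is *consistent* if, for every $\varepsilon>0$, each player $i$ has a uniform $\varepsilon$ best response in $\hat\Sigma_i$.

Every countable $\hat\Sigma$ is learnable for some beliefs. As in Nachbar's formal theorem, $\hat\Sigma$ is not required to be the support of a particular representation of the beliefs.

### 4.2 CS and block CS.

**Definition 4.** $\hat\Sigma$ satisfies *purity* if there is $\xi\in(0,1)$ such that, for each $i$ and each $\sigma_i\in\hat\Sigma_i$, some pure $s_i\in\hat\Sigma_i$ has $\sigma_i(h)(s_i(h))>\xi$ for all $h$.

**Definition 5.** $\hat\Sigma$ satisfies *CS* if it satisfies purity and the following holds, also with the players exchanged. For every pure $s_1\in\hat\Sigma_1$ and every $\gamma:A_1\to A_2$, there is a pure $s_2\in\hat\Sigma_2$ such that, on the path of $(s_1,s_2)$, the set $\{n:a_2^n=\gamma(a_1^n)\}$ has density 1.

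This is Nachbar's Definition 6. (That definition prints $s_1\in S_1$. Its clause for player 2, together with his Lemma 2 and Example 3, shows that $s_1\in\hat\Sigma_1$ is meant.) The i.i.d. strategies satisfy CS.

The next condition allows $\gamma$ a finite memory, but asks that it be followed only some of the time.

**Definition 6.** $\hat\Sigma$ satisfies *block CS* if it satisfies purity and the following holds, also with the players exchanged. For every pure $s_1\in\hat\Sigma_1$, every $L\ge1$ and every $\gamma:\bigcup_{k=1}^LA_1^k\to A_2$, there is a pure $s_2\in\hat\Sigma_2$ such that, on the path of $(s_1,s_2)$, the set of $n$ with

$$a_2^{n+k}=\gamma(a_1^{n+1},\dots,a_1^{n+k})\qquad(k=1,\dots,L)$$

has positive upper density.

### 4.3 Recoding closure.

Let $s_2$ be pure and let $y$ be a finite string of player 1's actions. Write $s_2[y]$ for the action that $s_2$ takes next when player 1 has played $y$ and player 2 has followed $s_2$.

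A recoding of $s_2$ is another strategy for the same player. It consults $s_2$ once per block, on a relabeled history, and then follows a fixed finite table.

**Definition 7.** A *recoding* of $s_2$ is specified by a block length $L$, a map $\phi:A^L\to A_1^L$, and a table $\rho:A_2\times\bigcup_{k=0}^{L-1}A^k\to\Delta(A_2)$ with rational entries. At a history made of complete blocks $q_1,\dots,q_k$ followed by a partial, possibly empty, block $p$, it plays

$$\rho\big(s_2[\phi(q_1)\cdots\phi(q_k)],\,p\big).$$

$\hat\Sigma$ satisfies *RC* if it satisfies purity and each $\hat\Sigma_i$ contains all recodings of its own pure members.

*Example 1.* Consider the strategies whose probabilities are rational and are output exactly by (a) a finite automaton with deterministic transitions, (b) a polynomial-time machine, or (c) a Turing machine with a fixed oracle. Each class satisfies purity, because one can select a most likely action. Each is closed under recoding. Hence RC holds when each player is assigned any of these classes, not necessarily the same one.

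If both are assigned the same class, CS and block CS hold too: $s_2$ simulates $s_1$, counts dates modulo $L$, and stores the current block. These two conditions also hold if only the pure members are kept. □

*Remark 1.* Neither RC nor CS implies the other. The i.i.d. strategies violate RC when both players have at least two actions. Conversely, in (c), give the players independent fair coin sequences as oracles, and let a player play the $n$th bit of his oracle at date $n$. By the strong law, almost surely none of the opponent's countably many pure strategies matches him with density 1. So RC holds, while the imitation required by CS fails in both directions. □

## 5 Impossibility and Its Limits.

### 5.1 The main result.

**Definition 8.** An action $a_1$ is *$\delta$-dominant* if

$$u_1(a_1,a_2)\ge(1-\delta)\,b_1(a_2)+\delta m_1\qquad\text{for all }a_2\in A_2.$$

It is *weakly dominant* if it is $0$-dominant.

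Since $b_1\ge m_1$, the requirement weakens as $\delta$ grows.

**Theorem 1.** *Fix a stage game and $\delta\in[0,1)$. There exist beliefs and a learnable, consistent $\hat\Sigma$ that satisfies*

1. *CS if and only if each player has a $\delta$-dominant action;*
2. *block CS if and only if each player has a weakly dominant action;*
3. *RC if and only if at least one player has a weakly dominant action.*

Nachbar's theorem follows from part 1, and his payoff conditions are needed for only one player. A player with no weakly dominant action has no $\delta$-dominant action for small $\delta$, because finitely many strict inequalities persist. A player with $M_i<m_i$ has none for any $\delta$, because a $\delta$-dominant action guarantees $m_i$.

**Corollary.** *Learnability, consistency and CS are incompatible at every $\delta\in[0,1)$ if and only if, for some player $i$, every action $a_i$ admits an opposing action against which $a_i$ is not a best reply and pays at most $m_i$.*

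**Proof.** For a given $(a_1,a_2)$, the inequality in Definition 8 holds for all $\delta$ near 1 if $u_1(a_1,a_2)=b_1(a_2)$ or $u_1(a_1,a_2)>m_1$. Otherwise it fails for every $\delta<1$. Apply part 1. ■

*Example 2.* Take a stag hunt in which Hare pays 3 regardless, while Stag pays 4 against Stag and 0 against Hare. Then $M_i=m_i=3$, so MM fails. The Corollary gives impossibility at every $\delta$. □

*Example 3.* In Chicken, $m_i=1$, $H$ is never $\delta$-dominant, and $D$ is $\delta$-dominant exactly when $\delta\ge1/3$. So impossibility under CS holds exactly when $\delta<1/3$. Under block CS or RC it always holds.

For $\delta>1/3$, there is even a finite CS example in which $\hat\Sigma$ is the support of the priors. Let the state record, for each player, whether he has ever played $H$. Let $\hat\Sigma_i$ consist of the sixteen maps from the four states to actions. CS is immediate.

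Player 1's prior draws the four entries of player 2's map independently. The two entries for states in which player 1 has never played $H$ are fair coin tosses. Each of the other two is $H$ with probability $1-\eta$, where $0<\eta<1$. Player 2's prior is symmetric. Both have full support, so $\hat\Sigma$ is learnable.

While player 1 plays $D$, he learns nothing about the last two entries. Condition on the first two. After his first $H$ he expects at most $1+6\eta$ per period.

- If player 2 is about to play $D$, then staying with $D$ keeps the state fixed and yields $3/(1-\delta)$. Deviating yields at most $4+\delta(1+6\eta)/(1-\delta)$.
- If she is about to play $H$, then staying yields at least $1/(1-\delta)$. Deviating yields at most $\delta(1+6\eta)/(1-\delta)$.

For small $\eta$, no first deviation is profitable, so $\bar D$ is an exact uniform best response. □

Parts 1 and 2 of Theorem 1 follow from a quantitative result. Define

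$$\lambda_1(a_1)=\max_{a_2}\Big[r_1(a_1,a_2)+\frac{\delta}{1-\delta}\big(m_1-u_1(a_1,a_2)\big)\Big],$$

$$\Lambda_1(a_1)=\max_{a_2}r_1(a_1,a_2)+\frac{\delta}{1-\delta}\Big(m_1-\min_{a_2}u_1(a_1,a_2)\Big),$$

and let $\lambda_1^*$ and $\Lambda_1^*$ be their minima over $A_1$. Since $\min_{a_2}u_1(a_1,a_2)\le m_1$, we have $0\le\lambda_1\le\Lambda_1$. Rearranging shows that $\lambda_1(a_1)=0$ exactly when $a_1$ is $\delta$-dominant. Also, $\Lambda_1(a_1)=0$ exactly when $a_1$ is weakly dominant, since the worst payoff of a weakly dominant action is $m_1$.

**Theorem 2.**

1. *If $\hat\Sigma$ satisfies CS and is learnable for player 1, and a pure $s_1\in\hat\Sigma_1$ is a uniform $\varepsilon$ best response, then $\varepsilon\ge\lambda_1^*$. Conversely, some belief makes the i.i.d. profiles learnable for player 1 and makes a constant strategy a uniform $\lambda_1^*$ best response.*
2. *Under block CS in place of CS, the bound is $\varepsilon\ge\Lambda_1^*$. Conversely, let $\hat\Sigma$ be any set that is learnable for player 1 under some belief. Then it is also learnable for him under a belief to which a constant strategy is a uniform $\Lambda_1^*$ best response.*

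So, when both players use the same class from Example 1, the least attainable loss of a pure strategy is $\Lambda_1^*$, whichever class that is. In Chicken it equals 1 at every $\delta$.

Part 3 of Theorem 1 rests on the next result.

**Theorem 3.** *Suppose neither player has a weakly dominant action. There is $w>0$, depending only on the stage game, with the following property. For any $\delta$, if $\hat\Sigma$ is learnable and satisfies RC, and pure strategies $s_1\in\hat\Sigma_1$ and $s_2\in\hat\Sigma_2$ are both uniform $\varepsilon$ best responses, then $\varepsilon\ge w$.*

### 5.2 Three lemmas.

The lemmas are proved in the Appendix. The first reduces the problem to pure strategies.

**Lemma 1** (Nachbar 2003, Lemma 5). *If $\sigma_1$ is a uniform $\varepsilon$ best response and $\sigma_1(h)(s_1(h))>\xi>0$ for all $h$, then $s_1$ is a uniform $\varepsilon/((1-\delta)\xi)$ best response.*

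Whatever he believes about play off the path, a player can best respond today and expect at least $m_1$ per period afterward. Define the gain from doing so by

$$G_1(s_1,\sigma_2\mid h)=b_1(\sigma_2(h))+\frac{\delta m_1}{1-\delta}-V_1(s_1,\sigma_2\mid h).$$

**Lemma 2.** *If $s_1$ is a uniform $\varepsilon$ best response and player 1 weakly learns $(s_1,\sigma_2)$, then, with expectations taken under $(s_1,\sigma_2)$,*

$$\lim_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\big(G_1(s_1,\sigma_2\mid h_n)-\varepsilon\big)^+=0.$$

I apply Lemma 2 with the following bound. Suppose that player 1's expected stage payoff, given $h_n$, is at most $v\ge\min u_1$ at each of the dates $n+2,\dots,n+K+1$. Later payoffs are at most $v+R$, so

$$G_1(s_1,\sigma_2\mid h_n)\ \ge\ r_1\big(s_1(h_n),\sigma_2(h_n)\big)+\frac{\delta}{1-\delta}(m_1-v)-\kappa_K,\qquad \kappa_K=\frac{\delta^{K+1}R}{1-\delta}.\tag{1}$$

The last lemma is a partial converse to Lemma 2. Given $a\in A_1$, call a history *faithful* if player 1 has played only $a$ in it.

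**Lemma 3.** *Let $\pi_2$ be fully mixed and let $\varepsilon\ge0$. Suppose $G_1(\bar a,\pi_2\mid h)<\varepsilon$ at every faithful $h$. Then there is a belief $\pi_2'$ to which $\bar a$ is a uniform $\varepsilon$ best response, and under which player 1 weakly learns every profile that he weakly learns under $\pi_2$.*

### 5.3 The proof of Theorem 2.

**The lower bound under CS.** Let $\gamma(a_1)$ attain the maximum defining $\lambda_1(a_1)$, and put $v(a_1)=u_1(a_1,\gamma(a_1))$. Take the $s_2$ supplied by CS and consider the path of $(s_1,s_2)$.

Let $A_1^*$ be the nonempty set of actions that player 1 uses with positive upper density. Call date $n$ *regular* if $a_1^n\in A_1^*$ and $a_2^n=\gamma(a_1^n)$. The other dates have density zero. Choose $a\in A_1^*$ to maximize $v$.

For each $K$, the set of $n$ such that $a_1^{n+1}=a$ and the dates $n+1,\dots,n+K+1$ are all regular has positive upper density. At these $n$, inequality (1) with $v=v(a)$ gives $G_1\ge\lambda_1(a)-\kappa_K$. Lemma 2 forces $\varepsilon\ge\lambda_1^*-\kappa_K$. Let $K\to\infty$.

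**The lower bound under block CS.** Now put $v(a_1)=\min_{a_2}u_1(a_1,a_2)$. Fix $K$ and let $L=|A_1|(K+1)$. In a string of player 1's actions, call a position a *record* if its value of $v$ strictly exceeds all earlier values in the string. The first position is a record.

For a string ending in $a_1$, let $\gamma$ choose an action maximizing $r_1(a_1,\cdot)$ if the last position is a record, and an action minimizing $u_1(a_1,\cdot)$ otherwise. Take the $s_2$ supplied by block CS.

Consider a block of $L$ dates on which $\gamma$ is followed. It has at most $|A_1|$ records, so some record is followed within the block by $K$ consecutive non-records. Let $a$ be player 1's action at that record. His payoff at each of the next $K$ dates is at most $v(a)$. By (1), $G_1\ge\Lambda_1(a)-\kappa_K$ at the history just before the record.

The starting dates of such blocks have positive upper density, and each date lies in at most $L$ blocks. Hence $G_1\ge\Lambda_1^*-\kappa_K$ on a set of positive upper density. Apply Lemma 2 and let $K\to\infty$.

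**Attaining $\Lambda_1^*$.** Let $a$ minimize $\Lambda_1$. Two cases are immediate. If $\delta=0$, convexity of $r_1(a,\cdot)$ makes $\bar a$ a uniform $\Lambda_1^*$ best response to every belief. If some action pays $\max u_1$ against everything, repeating it is optimal under every belief. So assume that $\delta>0$ and that $b_1(\alpha_2)<\max u_1$ for every $\alpha_2$ with full support.

Start with a belief that makes $\hat\Sigma$ learnable for player 1. At histories of length $n$, mix it with the uniform distribution, giving the latter weight $1/(n+2)$. The resulting $\pi_2$ is fully mixed and preserves learnability. For $h$ of length $n$,

$$G_1(\bar a,\pi_2\mid h)=r_1(a,\pi_2(h))+\sum_{k\ge1}\delta^k\big(m_1-\mathbb E\,u_1(a,a_2^{n+k+1})\big).$$

Each of these two terms is at most the corresponding term of $\Lambda_1(a)$. If $u_1(a,\cdot)$ is not constant, the second comparison is strict because $\pi_2$ is fully mixed. If it is constant, the first is strict because $b_1(\pi_2(h))<\max u_1$. Lemma 3 applies with $\varepsilon=\Lambda_1^*$.

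**Attaining $\lambda_1^*$.** Let $\pi_2$ come from the uniform prior on i.i.d. strategies. After $n$ dates it gives probability $(j+1)/(n+|A_2|)$ to an action seen $j$ times. It is fully mixed, and by the strong law it makes the i.i.d. profiles learnable for player 1. If he has a weakly dominant action, then $\lambda_1^*=\Lambda_1^*=0$ and the preceding construction suffices. Suppose he has none, and let $a$ minimize $\lambda_1$.

Given $h$, every future action of player 2 has marginal distribution $\pi_2(h)$ under this belief. Therefore $G_1(\bar a,\pi_2\mid h)=\psi(\pi_2(h))$, where

$$\psi(\alpha_2)=r_1(a,\alpha_2)+\frac{\delta}{1-\delta}\big(m_1-u_1(a,\alpha_2)\big).$$

The function $\psi$ is convex, with maximum $\lambda_1^*$ on $\Delta(A_2)$. If it attained this maximum at an interior point, it would be constant, and $b_1$ would be affine. For a best reply $a'$ at that point, $b_1-u_1(a',\cdot)$ would then be affine, nonnegative, and zero at an interior point. It would vanish identically, making $a'$ weakly dominant. Hence $\psi(\pi_2(h))<\lambda_1^*$ for all $h$, and Lemma 3 applies. ■

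### 5.4 The proof of Theorem 3.

The proof couples two plays of the game. In one, $s_1$ faces a recoding of $s_2$. In the other, $s_2$ faces a recoding of $s_1$. Each block has three stages:

- one date at which $s_1$ and $s_2$ cannot both best respond;
- a spell of random, nearly minmax play, which leaves no future reward to offset the mistake;
- a spell in which each play displays the random outcomes of the other.

The last stage lets each recoding reconstruct the other play from its own history. Neither recoding then needs to simulate the strategy it faces.

**Step 1: the first date of a block.** Outside a closed nowhere dense subset of $\Delta(A_2)$, two actions of player 1 tie only if their payoff rows are identical. Choose a rational $\alpha_2$ outside this subset, and let $B_1$ be its set of best replies. The members of $B_1$ share one payoff row, which is not weakly dominant. They therefore fail to be best replies on a nonempty relatively open set. A rational $\alpha_2'$ in that set has a best-reply set $B_1'$ disjoint from $B_1$.

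Likewise choose rational $\alpha_1,\alpha_1'$ with disjoint best-reply sets $B_2,B_2'\subset A_2$. Define $f_i:A_i\to\Delta(A_i)$ by

$$f_2(c_2)=\begin{cases}\alpha_2&c_2\in B_2,\\ \alpha_2'&c_2\notin B_2,\end{cases}\qquad f_1(c_1)=\begin{cases}\alpha_1'&c_1\in B_1,\\ \alpha_1&c_1\notin B_1.\end{cases}$$

Suppose $c_1$ is a best reply to $f_2(c_2)$ and $c_2$ is a best reply to $f_1(c_1)$. If $c_2\in B_2$, then $c_1\in B_1$, so $c_2\in B_2'$. If $c_2\notin B_2$, then $c_1\in B_1'$, so $c_1\notin B_1$ and $c_2\in B_2$. Both are contradictions. Hence

$$w=\min_{(c_1,c_2)\in A}\max\big\{r_1(c_1,f_2(c_2)),\ r_2(c_2,f_1(c_1))\big\}>0.$$

**Step 2: the coupled plays.** Fix $K\ge1$ and $\eta>0$. Choose rational $\nu_i\in\Delta(A_i)$ with $b_1(\nu_2)\le m_1+\eta$ and $b_2(\nu_1)\le m_2+\eta$. Each player has at least two actions, since a sole action would be weakly dominant. So for some $J$ there are injections

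$$e_1:A_1^{K+1}\to A_2^J,\qquad e_2:A_2^{K+1}\to A_1^J.$$

Let $L=K+1+J$. Define random strings $Y_i^k\in A_i^L$ recursively for $k\ge1$. Given the earlier strings, put

$$c_1^k=s_1[Y_2^1\cdots Y_2^{k-1}],\qquad c_2^k=s_2[Y_1^1\cdots Y_1^{k-1}].$$

Draw $X_1^k$ and $X_2^k$ independently, where $X_i^k\in A_i^{K+1}$ has law $f_i(c_i^k)\otimes\nu_i^{\otimes K}$. Form the concatenations

$$Y_1^k=X_1^k\,e_2(X_2^k),\qquad Y_2^k=X_2^k\,e_1(X_1^k).$$

Let $z^1$ be the path on which player 2 plays $Y_2^1Y_2^2\cdots$ and player 1 follows $s_1$. Define $z^2$ symmetrically.

**Step 3: each play comes from a profile in $\hat\Sigma$.** Define a recoding $\tau_2$ of $s_2$ with block length $L$. If player 2's actions in a block form the string $x_2\,e_1(x_1)$, with $x_i\in A_i^{K+1}$, let $\phi$ send the block to $x_1\,e_2(x_2)$. This is well defined because $e_1$ is injective. Define $\phi$ arbitrarily on other blocks.

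Given the output $c$ of $s_2$, the table $\rho$ plays $f_2(c)$ at the first date of the block and $\nu_2$ at each of the next $K$ dates. Let $a_1$ be player 1's observed action at the first date. Over the last $J$ dates, the table generates a string distributed as $e_1(x_1)$, where $x_1$ has law $f_1(a_1)\otimes\nu_1^{\otimes K}$. It does so one symbol at a time, using the conditional probabilities given the symbols of that string already played. These probabilities are rational. After events of probability zero, let it play an arbitrary fixed action.

Then $z^1$ has the law induced by $(s_1,\tau_2)$. To see this, suppose the laws agree for the first $k-1$ blocks. The map $\phi$ translates those blocks into $Y_1^1\cdots Y_1^{k-1}$, so the output of $s_2$ used in block $k$ is $c_2^k$. Player 1's first action in that block is $c_1^k$. The table therefore generates player 2's actions with exactly the conditional law of $Y_2^k$, which completes the induction.

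Symmetrically, $z^2$ has the law induced by $(\tau_1,s_2)$ for a recoding $\tau_1$ of $s_1$. By RC, both profiles lie in $\hat\Sigma$. So player 1 weakly learns the first and player 2 weakly learns the second.

**Step 4: the bound.** Let $G_i^n$ denote player $i$'s gain at the $n$-period history of $z^i$, computed for the corresponding profile. Take $n=(k-1)L$. In $z^1$, player 1 is about to play $c_1^k$ against $f_2(c_2^k)$, and he then faces $\nu_2$ for $K$ dates. Apply (1) with $v=m_1+\eta$, and argue likewise for player 2. With $\zeta=\delta\eta/(1-\delta)+\kappa_K$, this gives

$$G_1^n\ge r_1(c_1^k,f_2(c_2^k))-\zeta,\qquad G_2^n\ge r_2(c_2^k,f_1(c_1^k))-\zeta.$$

By Step 1, at every multiple $n$ of $L$,

$$(G_1^n-\varepsilon)^++(G_2^n-\varepsilon)^+\ge w-\zeta-\varepsilon.$$

The left side is nonnegative at all dates. By Lemma 2, the time average of its expectation tends to zero. The multiples of $L$ have positive density, so $\varepsilon\ge w-\zeta$. Let $\eta\to0$ and $K\to\infty$. ■

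### 5.5 The proof of Theorem 1.

*Necessity.* By purity and Lemma 1, consistency gives each player $i$ a pure uniform $\varepsilon$ best response in $\hat\Sigma_i$ for every $\varepsilon>0$. Theorem 2 then gives $\lambda_1^*=\lambda_2^*=0$ under CS, and $\Lambda_1^*=\Lambda_2^*=0$ under block CS. Under RC, Theorem 3 shows that some player has a weakly dominant action.

*Sufficiency.* For part 1, take the i.i.d. strategies and apply Theorem 2(1) to each player. For part 2, take the pure automata. They form a countable set, satisfy block CS, and include the constant strategies. Apply Theorem 2(2) to each player.

For part 3, suppose player 1 has a weakly dominant action. Let $\hat\Sigma_1$ be the computable rational-valued strategies, and give player 2 a prior with positive mass on each. Choose a pure $s_2$ that is optimal against this belief after every history. Let $\hat\Sigma_2$ be the rational-valued strategies computable with oracle $s_2$.

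Then $\hat\Sigma$ is countable, satisfies RC, and is learnable for player 2, who has the exact best response $s_2\in\hat\Sigma_2$. Since $\Lambda_1^*=0$, Theorem 2(2) supplies a belief under which $\hat\Sigma$ is learnable for player 1 and a constant strategy is an exact uniform best response. That strategy belongs to $\hat\Sigma_1$. ■

## 6 Conclusion.

Under CS, patience can reconcile prediction with optimization, and $\delta$-dominance says exactly when. This reconciliation needs sparse strategy sets. Under block CS, or under closure with respect to recoding, the discount factor is irrelevant and weak dominance alone decides the question. In the latter case the two players' sets need not be related at all.

The recodings in Theorem 3 randomize in order to hold a player near his minmax payoff. I do not know whether deterministic recodings would suffice at every discount factor.

## Appendix

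**Proof of Lemma 1.** Define

$$g(h,a_1)=W_1(h)-\sum_{a_2}\pi_2(h)(a_2)\big[u_1(a_1,a_2)+\delta W_1(h\cdot(a_1,a_2))\big]\ge0.$$

By telescoping, the loss of any strategy at $h$, relative to $W_1(h)$, equals the expected discounted sum of $g$ along its continuation. Hence $\xi g(h,s_1(h))\le\varepsilon$ at every history with positive probability under $(\sigma_1,\pi_2)$. These include all histories with positive probability under $(s_1,\pi_2)$. Summing along the continuation of $s_1$ gives the result. ■

**Proof of Lemma 2.** Put $U(h)=V_1(s_1,\pi_2\mid h)-V_1(s_1,\sigma_2\mid h)$. The function

$$a_2\mapsto u_1(s_1(h),a_2)+\delta V_1\big(s_1,\pi_2\mid h\cdot(s_1(h),a_2)\big)$$

takes values in an interval of length $R/(1-\delta)$. Its expectations under $\pi_2(h)$ and $\sigma_2(h)$ thus differ by at most $Rd(h)/(1-\delta)$. Therefore

$$U(h_n)\le\frac{R}{1-\delta}d(h_n)+\delta\,\mathbb E[U(h_{n+1})\mid h_n].$$

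Since $U$ is bounded, iteration gives

$$U(h_n)\le\frac{R}{1-\delta}\sum_{k\ge0}\delta^k\,\mathbb E[d(h_{n+k})\mid h_n].$$

By condition 1 of Definition 2, uniform optimality applies at almost every $h_n$. Comparing $s_1$ with the strategy that always plays a stage best reply to $\pi_2$ gives

$$V_1(s_1,\pi_2\mid h_n)+\varepsilon\ \ge\ b_1(\pi_2(h_n))+\frac{\delta m_1}{1-\delta}\ \ge\ b_1(\sigma_2(h_n))-Rd(h_n)+\frac{\delta m_1}{1-\delta}.$$

Thus $G_1(s_1,\sigma_2\mid h_n)-\varepsilon\le Rd(h_n)+U(h_n)$, and so

$$\mathbb E\big(G_1(s_1,\sigma_2\mid h_n)-\varepsilon\big)^+\le\frac{2R}{1-\delta}\sum_{k\ge0}\delta^k\,\mathbb E\,d(h_{n+k}).$$

Condition 2 of Definition 2 and bounded convergence give $N^{-1}\sum_{n<N}\mathbb E\,d(h_{n+k})\to0$ for each $k$. Dominated convergence in $k$ completes the proof. ■

**Proof of Lemma 3.** Choose $\alpha_2^*$ with $b_1(\alpha_2^*)=m_1$. For each faithful $h$, choose $\theta\in(0,1)$ and $T\ge1$, both depending on $h$, such that

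$$\frac{(\theta+\delta^T)R}{1-\delta}\le\varepsilon-G_1(\bar a,\pi_2\mid h).$$

If player 1 first departs from $a$ immediately after $h$, let $\pi_2'$ equal $(1-\theta)\alpha_2^*+\theta\cdot\text{uniform}$ for the $T$ dates after the departure. At all other histories let $\pi_2'=\pi_2$. The belief $\pi_2'$ is fully mixed and differs from $\pi_2$ at only finitely many dates on each path. It therefore preserves weak learning.

After a departure, player 1 expects at most $m_1+\theta R$ at each of the next $T$ dates, and at most $m_1+R$ thereafter. So a strategy that departs immediately after $h$ earns at most

$$b_1(\pi_2(h))+\delta\,\frac{m_1+(\theta+\delta^T)R}{1-\delta}\ \le\ V_1(\bar a,\pi_2\mid h)+\varepsilon\ =\ V_1(\bar a,\pi_2'\mid h)+\varepsilon.$$

Starting from any faithful history, a pure strategy agrees with $\bar a$ until its first departure, if there is one. Conditioning on the history at that departure shows that it gains at most $\varepsilon$ over $\bar a$. Some pure strategy is optimal, and every history reachable under $\bar a$ is faithful. Hence $\bar a$ is a uniform $\varepsilon$ best response. ■
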